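# The Worst-Case Cost of Separate Encoding at Low Rates for General Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $M$ finite-alphabet sources, a decoder with side information, and one additive distortion measure under which every source letter can be reproduced with distortion zero. Fix a positive distortion level below the level that all sources attain without communication. If a joint encoder that sees the sources and the side information needs rate at most $t$, how much can separate encoders need? We show that, as $t\to0$, the worst-case sum rate has order $t^{1/(3-2^{-\kappa})}$ over general sources and over stationary ergodic sources, and order $t^{1/(2-2^{-\kappa})}$ over stationary memoryless sources. Here $\kappa\in\{1,2,\dots,\infty\}$ is a computable invariant of the distortion measure, and each value occurs with two terminals. For general sources the exponent is $2/5$ in the Wyner–Ziv problem. When a nonconstant Boolean function of the sources is reproduced under Hamming distortion, it is $2/5$ for threshold functions and $1/3$ for all other functions.

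## I. Introduction

In multiterminal source coding, $M$ encoders each observe one of several correlated sources and describe it to a common decoder that has side information. Yang and Qiu [1] gave an information-spectrum formula for the rate-distortion region of this system for general sources, which need not be stationary or ergodic. Their formula extends the work of Slepian and Wolf [2], Wyner and Ziv [3], and Iwata and Muramatsu [4]. It can rarely be evaluated for a given source, but one may ask what the regions of *all* sources have in common. We ask the following question.

*If joint encoding needs almost no rate, must the same be true of separate encoding, whatever the source? If so, what is the exact order of the dependence?*

For lossless coding the two total rates are equal. For nonadditive distortion measures, which [1] allows, the first can vanish while the second is positive: the decoder may be required to output the inner product modulo 2 of two random strings. The additive case lies in between.

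The closest earlier results concern rate loss. Zamir [5] bounded the Wyner–Ziv loss by half a bit for squared error and by 0.22 bit for binary Hamming distortion. These bounds do not tend to zero with the joint rate. Multiterminal losses have been studied at high resolution [6] and in the CEO problem [7]. The question is also an instance of edge removal [8], which asks how much a link of small capacity can be worth. In multiple-access channels the benefit of such a link can have infinite slope [9]. To our knowledge, the worst-case order in the present problem has not been determined before, even for one encoder.

We determine this order for every finite-alphabet additive distortion measure that allows distortion zero, at every positive distortion level at which communication can be needed. The answer depends on how ties between optimal reproductions can be concealed from the individual terminals. For general sources the possible exponents are exactly
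$$\tfrac25,\ \tfrac4{11},\ \tfrac8{23},\ \tfrac{16}{47},\ \dots\quad\text{and}\quad\tfrac13 .$$

The proof borrows several ideas. In the direct part, the decoder treats the possible outputs of a joint code as experts and runs exponential weights [10] on sampled letters, as in label-efficient prediction [11]. Neu and Zhivotovskiy [12] showed that a slightly advantageous option to abstain brings a predictor's expected loss below the mix loss. Weak test channels play that role here. Their analysis iterates Hoffman's error bound [13], and the resulting powers $2^{-\kappa}$ resemble those in Sturm's bounds for linear matrix inequalities [14]. The converse uses an auxiliary variable that makes the terminals independent [15], [16], a codebook unknown to the encoders [17], and soft covering [18].

Section II defines the rates and the invariant $\kappa$. Section III states the theorem and its consequences, and Section IV contains the proofs.

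## II. Notations and Definitions

All alphabets are finite and all logarithms are natural. Let $M\ge1$, let $\mathcal X=\prod_{m=1}^M\mathcal X_m$, and let $\mathcal Y$ be the reproduction alphabet. We fix a distortion measure $d:\mathcal X\times\mathcal Y\to[0,1]$ such that
$$\min_y d(x,y)=0\quad\text{for every }x\in\mathcal X,\tag{1}$$
and put $d_n(x^n,y^n)=\frac1n\sum_i d(x_i,y_i)$.

A general source $(\mathbf X,\mathbf S)$ is an arbitrary sequence of random pairs $(X^n,S^n)\in\mathcal X^n\times\mathcal S^n$. Terminal $m$ observes the component $X_m^n$ and sends a fixed-length message. The decoder forms $Y^n$ from the messages and $S^n$. As in [1], $(R_1,\dots,R_M,D)$ is *$fm$-achievable* if some sequence of codes has limiting upper rates at most $R_1,\dots,R_M$ and satisfies
$$\Pr\{d_n(X^n,Y^n)>D+\gamma\}\to0\quad\text{for all }\gamma>0.\tag{2}$$

Let $R_{\rm sep}(D|\mathbf X,\mathbf S)$ be the infimum of the achievable sum rates. Let $R_{\rm joint}(D|\mathbf X,\mathbf S)$ be the corresponding infimum for a single encoder that observes $(X^n,S^n)$. Define
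$$\Gamma_{\rm gen}(t)=\sup\{R_{\rm sep}(D|\mathbf X,\mathbf S):\ R_{\rm joint}(D|\mathbf X,\mathbf S)\le t\},$$
where the supremum is over all finite $\mathcal S$ and all general sources. Restricting it to stationary ergodic pairs gives $\Gamma_{\rm erg}(t)$, and restricting it to i.i.d. pairs gives $\Gamma_{\rm iid}(t)$.

We use two coding theorems. The first is a consequence of [1, Theorem 1], or of [4] when $M=1$, obtained by dropping the nonnegative binning terms.

**Fact 1.** Let $Z_n^{(m)}$, $1\le m\le M$, be obtained from the $X_m^n$ through channels that act independently. Suppose that a function $Y^n$ of $(S^n,Z_n^{(1)},\dots,Z_n^{(M)})$ satisfies (2). Then the rates $R_m=\overline I(\mathbf X_m;\mathbf Z^{(m)})$ are $fm$-achievable at level $D$. Here $\overline I$ is the limit superior in probability of the information density divided by $n$.

**Fact 2.** For an i.i.d. pair, $R_{\rm joint}(D|\mathbf X,\mathbf S)=\min\{I(X;Y|S):\mathbb E\,d(X,Y)\le D\}$.

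This is the conditional rate-distortion theorem [19]. Achievability in the sense of (2) follows from [4].

We now define the invariant. A *weight* is a function $Q:\mathcal X\to[0,\infty)$, possibly zero. Put
$$D_0(Q)=\min_y\sum_xQ(x)d(x,y),\qquad r_Q(y)=\sum_xQ(x)d(x,y)-D_0(Q),$$
and let $A(Q)=\{y:r_Q(y)=0\}$ be the set of optimal reproductions. Let $D_{\max}$ be the maximum of $D_0(P)$ over probability distributions $P$. If $D\ge D_{\max}$, every source attains (2) at rate zero, by the minimax theorem and a random choice of the reproduction string.

For $y,z\in\mathcal Y$, put $\Delta_{yz}(x)=d(x,y)-d(x,z)$ and
$$v_Q(y,z)=\sum_xQ(x)\Delta_{yz}(x)^2,\qquad 
\mathrm{vis}_Q(y,z)=\max_{m,\ \alpha\in\mathcal X_m}\Bigl|\sum_{x:\,x_m=\alpha}Q(x)\Delta_{yz}(x)\Bigr| .$$
We say that $Q$ *hides* a set $A\subseteq\mathcal Y$ if $\mathrm{vis}_Q(y,z)=0$ for all $y,z\in A$. Under $Q$, the letter of a single terminal then never favors one member of $A$ over another.

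A *chain of length $k$* is a sequence of weights $Q_1,\dots,Q_k$ such that

1. for $1\le j<k$, we have $A(Q_j)\subseteq A(Q_{j+1})$ and $Q_{j+1}$ hides $A(Q_j)$;
2. $v_{Q_k}(y,y')>0$ for some $y,y'\in A(Q_1)$.

The *depth* $\kappa$ of $d$ is the supremum of the lengths of chains. We set $2^{-\infty}=0$.

## III. Main Results

**Theorem 1.** *Let $d$ satisfy (1) and have depth $\kappa$, and let $0<D<D_{\max}$. There are positive constants $c,C,t_0$, depending only on $d$ and $D$, such that for $0<t\le t_0$,*
$$c\,t^{1/(3-2^{-\kappa})}\le\Gamma_{\rm erg}(t)\le\Gamma_{\rm gen}(t)\le C\,t^{1/(3-2^{-\kappa})}\tag{3}$$
*and*
$$c\,t^{1/(2-2^{-\kappa})}\le\Gamma_{\rm iid}(t)\le C\,t^{1/(2-2^{-\kappa})}.\tag{4}$$

The first exponents are as follows.

| Depth $\kappa$ | 1 | 2 | 3 | $\infty$ |
|---|---|---|---|---|
| General or ergodic sources | $2/5$ | $4/11$ | $8/23$ | $1/3$ |
| I.i.d. sources | $2/3$ | $4/7$ | $8/15$ | $1/2$ |

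**Remark 1.** The difference between (3) and (4) is caused by memory alone. In the sources that give the lower bound in (3), $\mathbf X$ itself is i.i.d., and the side information has an alphabet of 24 letters.

**Remark 2.** By Lemma 1 below, $\kappa\in\{1,\dots,|\mathcal Y|-1\}\cup\{\infty\}$. Once the sets $A(Q_j)$ and the pair $y,y'$ are prescribed, the chain conditions are linear. Hence finitely many linear programs determine $\kappa$.

The theorem also applies away from zero rate, where it limits what one terminal can be worth to the others.

**Corollary 1.** *Keep the assumptions of Theorem 1, and add a terminal 0 whose general source is arbitrary and does not enter the distortion. Suppose that $(t,R_1,\dots,R_M,D)$ is $fm$-achievable, with $0<t\le t_0$. Then $(R_1+w,\dots,R_M+w,D)$ is $fm$-achievable without terminal 0, where $w=C't^{1/(3-2^{-\kappa})}$ and $C'$ depends only on $d$ and $D$. The order of $w$ cannot be improved, even for stationary ergodic sources.*

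We next evaluate the depth in some special cases. The first includes the Wyner–Ziv problem and multiterminal coding with a sum of individual distortions.

**Corollary 2.** *Under the assumptions of Theorem 1, suppose that $M=1$, or more generally that $d(x,y)=\sum_m d_m(x_m,y)$. Then $\Gamma_{\rm gen}(t)=\Theta(t^{2/5})$ and $\Gamma_{\rm iid}(t)=\Theta(t^{2/3})$.*

Call $f:\mathcal X\to\{\pm1\}$ a *threshold function* if there are real functions $g_m$ with $f(x)\sum_m g_m(x_m)>0$ for all $x$.

**Corollary 3.** *Let $f:\mathcal X\to\{\pm1\}$ be nonconstant, $\mathcal Y=\{\pm1\}$, $d(x,y)=1\{y\ne f(x)\}$ and $0<D<1/2$. If $f$ is a threshold function, then $\Gamma_{\rm gen}(t)=\Theta(t^{2/5})$ and $\Gamma_{\rm iid}(t)=\Theta(t^{2/3})$. Otherwise $\Gamma_{\rm gen}(t)=\Theta(t^{1/3})$ and $\Gamma_{\rm iid}(t)=\Theta(t^{1/2})$.*

Thus AND and majority have the exponents of a single terminal, while the modulo-2 sum of two bits has the worst possible exponents. All the intermediate exponents occur as well.

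**Corollary 4.** *For each $k\in\{1,2,\dots,\infty\}$ there is a two-terminal distortion measure that satisfies (1) and has $D_{\max}>0$ and depth $k$.*

These results concern the worst case, and the extremal source changes with $t$. The lower bounds use side information that the joint encoder sees and the separate encoders do not. We do not determine the best constants, and we do not treat $D=0$ or several simultaneous distortion constraints.

## IV. Proofs of Theorems

Throughout, $C$ denotes a positive constant that depends only on $d$ and $D$ and may change from line to line. We put $n_0=\sum_m|\mathcal X_m|$. Four single-letter lemmas precede the coding arguments.

**Lemma 1.** *Let $D_{\max}>0$. Then $\kappa\ge1$, and the following are equivalent:*

*(a) $\kappa\ge|\mathcal Y|$;*

*(b) some distribution $P$ hides $A(P)$ and has $v_P(y,y')>0$ for some $y,y'\in A(P)$;*

*(c) $\kappa=\infty$.*

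*Proof.* Suppose that there is no chain of length one. For every strictly positive $P$, all $y\in A(P)$ then have the same column $d(\cdot,y)$. This column is locally constant in $P$, and hence constant. By continuity it is optimal at every point mass, so it vanishes by (1). This contradicts $D_{\max}>0$.

Assume (a), and take a chain of length $k\ge|\mathcal Y|$. Since $|A(Q_1)|\ge2$, there is a $j\ge2$ with $A(Q_{j-1})=A(Q_j)$. This set equals $A(Q_j+Q_k)$, and both $Q_j$ and $Q_k$ hide it. Normalizing $Q_j+Q_k$ gives (b). If (b) holds, then $P,\dots,P$ is a chain of any desired length, which gives (c). Finally, (c) implies (a). ∎

We next describe the test channels. Fix $\rho\in(0,1)$. If $\kappa<\infty$, put $a_j=\rho^{2^{-j}}$ for $0\le j\le\kappa$, so that $a_0=\rho$ and $a_j^2=a_{j-1}$.

A random *query* $T$ takes each value $(j,m,\alpha)$, with $1\le j\le\kappa$ and $\alpha\in\mathcal X_m$, with probability $\rho/(\kappa n_0a_j^2)$. With the remaining probability it is void. To the query $(j,m,\alpha)$, terminal $m$ gives a random *answer* $U\in\{\pm1\}$ with mean $a_j1\{x_m=\alpha\}$. If $\kappa=\infty$, the query is always void. Writing $a_T=a_j$, and $a_T=0$ for a void query, we have
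$$\mathbb E\,a_T^2\le\rho.\tag{5}$$

**Lemma 2.** *There is a constant $c_0\in(0,1]$, depending only on $d$, with the following property. Let $\eta=c_0\rho^{1-2^{-\kappa}}$. For a distribution $\pi$ on $\mathcal Y$, put*
$$\lambda_\pi(x)=-\frac1\eta\ln\sum_y\pi(y)e^{-\eta d(x,y)}.$$
*Then for every $\pi$ there is a randomized function $\hat Y$ of $(T,U)$ such that*
$$\mathbb E\,d(x,\hat Y)\le\lambda_\pi(x)+\rho\quad\text{for every source letter }x.$$

*Proof.* We have $\ln u\le u-1$, and $e^{-u}\le1-u+u^2$ for $|u|\le1$. Hence, for any $y^*$,
$$\lambda_\pi(x)\ge\sum_y\pi(y)\bigl[d(x,y)-\eta\Delta_{yy^*}(x)^2\bigr].\tag{6}$$
If $\kappa=\infty$, then $\eta\le\rho$, and it suffices to draw $\hat Y$ from $\pi$.

Let $\kappa<\infty$. Fix a distribution $P$ and $y^*\in A(P)$. Write the least expected distortion of an estimate based on $(T,U)$, when $X\sim P$, as $D_0(P)-G$. We claim that, for a suitable $c_0$,
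$$\eta\,v_P(y,y^*)\le G+r_P(y)\quad\text{for all }y.\tag{7}$$

Given the query $(j,m,\alpha)$, the pair $(x,u)$ has probability $\frac12P(x)(1+ua_j1\{x_m=\alpha\})$. Fix $z$ and $j$. Consider the rule that outputs $y^*$ except at the most favorable triple $(m,\alpha,u)$ of scale $j$, where it outputs $z$. This rule shows that
$$G\ge\frac{\rho}{2\kappa n_0a_j^2}\bigl(a_j\,\mathrm{vis}_P(z,y^*)-r_P(z)\bigr),$$
that is,
$$\mathrm{vis}_P(z,y^*)\le\frac{r_P(z)}{a_j}+\frac{2\kappa n_0\,a_jG}{\rho}.\tag{8}$$

Hoffman's bound [13] states that the distance from a point to the nonempty solution set of a finite system of linear inequalities is at most a constant, depending only on the system, times the largest violation. We apply it to finitely many systems, each satisfied by the zero weight.

Fix $y$ and put $g=G+r_P(y)$. We construct weights $Q_1,\dots,Q_{\kappa+1}$ that satisfy the first chain condition, with $y,y^*\in A(Q_1)$ and
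$$\|P-Q_j\|_1\le C\,g\,a_{j-1}/\rho.\tag{9}$$

The system "$Q\ge0$ and $y,y^*\in A(Q)$" is violated at $P$ by at most $r_P(y)\le g$. Hoffman's bound gives $Q_1$.

Suppose that $Q_j$ has been found, with $j\le\kappa$. For $z\in A(Q_j)$ we have
$$r_P(z)\le\|P-Q_j\|_1\le Cga_{j-1}/\rho .$$
By (8) and $a_{j-1}=a_j^2$, it follows that $\mathrm{vis}_P(z,y^*)\le Cga_j/\rho$. By the triangle inequality, the system "$Q\ge0$, $A(Q_j)\subseteq A(Q)$, and $Q$ hides $A(Q_j)$" is therefore violated at $P$ by at most $Cga_j/\rho$. Hoffman's bound gives $Q_{j+1}$.

There is no chain of length $\kappa+1$, so $v_{Q_{\kappa+1}}(y,y^*)=0$. By (9),
$$v_P(y,y^*)\le Cga_\kappa/\rho=Cg\,\rho^{-(1-2^{-\kappa})},$$
which proves (7).

Averaging (6) over $P$ and using (7), we get $\mathbb E_P\lambda_\pi(X)\ge D_0(P)-G$. Thus, for every $P$, some rule has $\mathbb E_P[d(X,\hat Y)-\lambda_\pi(X)]\le0$. The minimax theorem for finite games gives one randomized rule that works for every $x$. ∎

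For the converse we need bounds that hold for arbitrary test channels. A *product channel* has the form $K(u|x)=\prod_mK_m(u_m|x_m)$. Let $I(K)$ be its mutual information under the uniform input on $\mathcal X$. Write the least expected distortion of an estimate based on its output, when $X\sim P$, as $D_0(P)-G_K(P)$.

**Lemma 3.** *Let $K$ be a product channel and $P$ a distribution.*

*(a) For $y\in A(P)$,*
$$G_K(P)\le C\sqrt{I(K)}\max_{z\in A(P)}\mathrm{vis}_P(z,y)+C\,I(K)\Bigl(1+\max_{z\notin A(P)}\frac{\mathrm{vis}_P(z,y)^2}{r_P(z)}\Bigr),$$
*where an empty maximum is zero.*

*(b) Let $|\Delta|\le1$, $\sum_xP(x)\Delta(x)=0$ and $0\le b\le1$. Let $V$ be a uniform sign, let $X$ have law $P(1+bV\Delta)$ given $V$, and let $U$ be the output of $K$ on $X$. Then $I(V;U)\le Cb^2I(K)$.*

*Proof.* Let $q=\prod_mq_m$ be the output law under the uniform input. For $q(u)>0$, write
$$K_m(u_m|\alpha)=q_m(u_m)\bigl(1+\chi_m(\alpha,u)\bigr),\qquad\zeta(u)=\max_{m,\alpha}|\chi_m(\alpha,u)|\le|\mathcal X|.$$
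Under the uniform input, the posterior of $X_m$ is $(1+\chi_m)/|\mathcal X_m|$. Pinsker's inequality therefore gives $\mathbb E_q\zeta^2\le CI(K)$. The ratio $\Pi(x,u)=K(u|x)/q(u)$ satisfies
$$|\Pi-1|\le C_*\zeta,\qquad\Bigl|\Pi-1-\sum_m\chi_m(x_m,u)\Bigr|\le C_*\zeta^2$$
for a constant $C_*$.

For (a), these estimates give
$$G_K(P)=\mathbb E_q\max_z\sum_xP(x)\Pi(x,U)\Delta_{yz}(x)\le\mathbb E_q\max_z\bigl[n_0\zeta\,\mathrm{vis}_P(z,y)-r_P(z)\bigr]+C_*\mathbb E_q\zeta^2 .$$
For $z\notin A(P)$, the bracket is at most $n_0^2\zeta^2\,\mathrm{vis}_P(z,y)^2/(4r_P(z))$. For $z\in A(P)$, use $\mathbb E_q\zeta\le C\sqrt{I(K)}$.

For (b), bounding relative entropy by the chi-square divergence gives
$$I(V;U)\le b^2\,\mathbb E_q\frac{\bigl(\sum_xP(x)\Delta(x)\Pi(x,U)\bigr)^2}{\sum_xP(x)\Pi(x,U)},$$
with $0/0=0$. If $C_*\zeta\le1/2$, the fraction is at most $2C_*^2\zeta^2$, because $\sum_xP(x)\Delta(x)=0$. Otherwise it is at most $\sum_xP(x)\Pi\le1+C_*\zeta\le6C_*^2\zeta^2$. ∎

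**Lemma 4.** *Let $D_{\max}>0$. There is a constant $v_0>0$ with the following property. For $R\in(0,1]$ and $\tau=R^{1-2^{-\kappa}}$, there are a distribution $P$ and $y,y'\in A(P)$ such that $v_P(y,y')\ge v_0$ and*
$$G_K(P)\le C\tau\bigl(1+I(K)/R\bigr)\quad\text{for every product channel }K.$$

*Proof.* If $\kappa=\infty$, take the distribution in Lemma 1(b). Lemma 3(a) gives $G_K(P)\le CI(K)$, and $\tau=R$.

Otherwise, fix a chain $Q_1,\dots,Q_\kappa$ and its pair $y,y'$, and write $A_j=A(Q_j)$. Let $P$ be the normalization of
$$\sum_j\epsilon_jQ_j,\qquad\epsilon_j=R^{2^{-j}-2^{-\kappa}}.$$
Since $\epsilon_1\le\dots\le\epsilon_\kappa=1$, the normalizing factor lies between two positive constants. Hence $v_P(y,y')\ge v_0$ for some constant $v_0>0$. Also $A(P)=\bigcap_jA_j=A_1$.

If $z\in A_j$, then every $Q_i$ with $i>j$ hides $\{z,y\}$, so $\mathrm{vis}_P(z,y)\le C\epsilon_j$. If $z\notin A_j$, then $r_P(z)\ge\epsilon_j/C$, because $y$ is optimal for every $Q_i$. Consequently:

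- for $z\in A_1$, we have $\mathrm{vis}_P(z,y)\le C\epsilon_1=C\tau/\sqrt R$;
- for $z\in A_j\setminus A_{j-1}$, we have $\mathrm{vis}_P(z,y)^2/r_P(z)\le C\epsilon_j^2/\epsilon_{j-1}=C\tau/R$;
- for $z\notin A_\kappa$, the same ratio is at most $C\le C\tau/R$.

Apply Lemma 3(a) and the inequality $\sqrt u\le1+u$. ∎

### Proof of Theorem 1

**1) Direct Part.** Let $\rho\le D/2$, put $\theta=2\rho/D$, and take $\eta$ from Lemma 2. Note that
$$(1-\theta)(D+2\rho)=(1-\theta^2)D\le D.\tag{10}$$

Consider a general source with $R_{\rm joint}\le t$. There are joint codes that satisfy (2) and have at most $e^{2nt}$ messages for large $n$. Given $s^n$, the decoder can list their possible outputs $y^{(l)}\in\mathcal Y^n$.

*Descriptions.* At each time $i$, draw independently a query $T_i$ and a Bernoulli($\theta$) variable $\xi_i$. Both are known to all parties. The terminal addressed by $T_i$ produces the answer $U_i$. If $\xi_i=1$, every terminal also reveals its $i$th letter. Let $Z_n^{(m)}$ consist of the answers and the revealed letters of terminal $m$.

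*Decoding.* Put
$$w_i(l)=\exp\Bigl(-\eta\sum_{i'<i}\xi_{i'}\,d(x_{i'},y^{(l)}_{i'})\Bigr),\qquad
\pi_i(y)=\frac{\sum_lw_i(l)1\{y_i^{(l)}=y\}}{\sum_lw_i(l)}.$$
These quantities depend only on $s^n$ and the revealed letters. If $\xi_i=1$, the decoder outputs a letter of distortion zero, which exists by (1). Otherwise it applies the rule of Lemma 2 for $\pi_i$ to $(T_i,U_i)$.

*Distortion.* Fix $(x^n,s^n)$, let $l$ be the message of the joint encoder, and put $\lambda_i=\lambda_{\pi_i}(x_i)\in[0,1]$. At step $i$ the total weight is multiplied by $e^{-\eta\xi_i\lambda_i}$. It starts at no more than $e^{2nt}$ and ends at no less than $w_{n+1}(l)$. Hence
$$\sum_i\xi_i\lambda_i\le\sum_i\xi_i\,d(x_i,y_i^{(l)})+\frac{2nt}{\eta}.\tag{11}$$

Given the earlier random choices, the mean distortion at time $i$ is at most $(1-\theta)(\lambda_i+\rho)$. The deviations of the distortion from these conditional means form a martingale with increments bounded by one. So do $\sum_i(\xi_i-\theta)\lambda_i$ and $\sum_i(\xi_i-\theta)d(x_i,y_i^{(l)})$. By Chebyshev's inequality and (11), for every $\gamma>0$,
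$$d_n(x^n,\hat Y^n)\le(1-\theta)\Bigl(d_n(x^n,y^{(l)})+\frac{2t}{\eta\theta}+\rho\Bigr)+\gamma$$
with probability tending to one, uniformly in $(x^n,s^n)$.

Choose $\rho$ so that $2t=\eta\theta\rho$, that is,
$$t=(c_0/D)\,\rho^{3-2^{-\kappa}}.\tag{12}$$
This is possible for small $t$, and (10) then gives (2).

*Rates.* For some sequence $\gamma_n\to0$, the three inequalities
$$d_n(X^n,\hat Y^n)\le D+\gamma_n,\qquad\sum_i\xi_i\le n(\theta+\gamma_n),\qquad\sum_ia_{T_i}^2\le n(\rho+\gamma_n)$$
hold together with probability tending to one. The last one uses (5). By averaging, we can fix the queries, the $\xi_i$ and the decoder's random choices so that this remains true. We are then in the setting of Fact 1.

Let $\tilde P$ be the uniform law on the alphabet of $Z_n^{(m)}$. Then
$$\ln\frac{P_{Z_n^{(m)}|X_m^n}}{\tilde P}=\sum_i\xi_i\ln|\mathcal X_m|+\sum_i\ln\bigl(1+U_ia_{T_i}1\{X_{m,i}=\alpha_i\}\bigr),$$
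where the second sum is over the queries $T_i=(j_i,m,\alpha_i)$ addressed to terminal $m$. Given the source, its terms are independent and bounded, with means at most $a_{T_i}^2$. Moreover, the event $P_{Z_n^{(m)}}<e^{-n\gamma}\tilde P$ has probability at most $e^{-n\gamma}$. Therefore
$$\overline I(\mathbf X_m;\mathbf Z^{(m)})\le\theta\ln|\mathcal X_m|+\rho .$$
Thus $R_{\rm sep}\le C\rho$, and (12) gives the upper bound in (3).

*I.i.d. sources.* By Fact 2 there is a $P_{Y|XS}$ with $I(X;Y|S)\le t$ and $\mathbb E\,d(X,Y)\le D$. Run the same scheme with $\pi_i=P_{Y|S}(\cdot|S_i)$. By Jensen's inequality,
$$\lambda_\pi(x)\le\sum_y\pi'(y)\Bigl[d(x,y)+\frac1\eta\ln\frac{\pi'(y)}{\pi(y)}\Bigr]$$
for every distribution $\pi'$. Taking $\pi'=P_{Y|XS}(\cdot|X_i,S_i)$ gives $\mathbb E\lambda_i\le D+t/\eta$.

Choose $\rho$ so that $t=\eta\rho=c_0\rho^{2-2^{-\kappa}}$. The law of large numbers and (10) give (2), and the sum rate is again at most $C\rho$. This proves the upper bound in (4).

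**2) Converse Part.** For each small $R$ we construct sources with $R_{\rm sep}\ge R$ and with a small joint rate.

*The single-letter law.* Fix a strictly positive distribution $P^\circ$ with $D_0(P^\circ)>D$. Choose it outside the finitely many hyperplanes $\sum_xP(x)\Delta_{zz'}(x)=0$ with $\Delta_{zz'}\not\equiv0$. All its optimal reproductions then have the same column, so Lemma 3(a) gives
$$G_K(P^\circ)\le CI(K).\tag{13}$$

Take $P,y,y',\tau$ from Lemma 4, and write $\Delta=\Delta_{yy'}$ and $v=v_P(y,y')$. Since $y,y'\in A(P)$, we have $\sum_xP(x)\Delta(x)=0$. Put
$$\mu_0=\min\Bigl\{\frac D2,\ 1-\frac D{D_0(P^\circ)}\Bigr\},\qquad\mu=\frac{\mu_0R}{\tau}\le\mu_0,\qquad b=\Lambda\tau .$$
The constant $\Lambda$ is chosen below, and $R$ is taken so small that $b\le1/2$.

Let $V$ be a uniform sign. Let $B\in\{1,2,3\}$ be independent of $V$, with probabilities $\mu$, $\beta$ and $1-\mu-\beta$. Given $(B,V)$, the letter $X$ has law $P(1+bV\Delta)$ if $B=1$, has law $P^\circ$ if $B=2$, and is a fixed letter if $B=3$.

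Define a reproduction $g(B,V)$ as follows. If $B=1$, it is $y'$ for $V=1$ and $y$ for $V=-1$. Its conditional mean distortion is then $D_0(P)-bv/2$, which consequently lies in $[0,1]$. If $B\ne1$, it is an optimal reproduction given $B$. Choose $\beta$ so that
$$\mathbb E\,d(X,g(B,V))=\mu\bigl(D_0(P)-bv/2\bigr)+\beta D_0(P^\circ)=D.\tag{14}$$
The definition of $\mu_0$ ensures that $D/2\le\beta\le1-\mu$.

Write $P^\circ$ as a mixture in which the uniform distribution on $\mathcal X$ has a fixed weight $\epsilon>0$. Put $W=*$ if $B=2$ and $X$ was drawn from this uniform component. Otherwise put $W=X$. Let $(B_i,V_i,W_i,X_i)$ be i.i.d. with this law.

*A bound for arbitrary separate encoders.* Let $F$ be the tuple of messages of any separate encoders with sum rate at most $R$. A subscript $\setminus i$ denotes all times other than $i$.

Given $W_{\setminus i}$, each letter at a time other than $i$ is either known or uniform on the product alphabet. The strings of the different terminals at those times are therefore conditionally independent. Hence the conditional channel $K_i$ from $X_i$ to $F$ is a product channel, which depends on $W_{\setminus i}$. Further conditioning on $B^n$, $V^n$ and $W_i$ does not change it.

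The $X_i$ are independent given $W^n$, so
$$nR\ge I(X^n;F|W^n)\ge\sum_iI(X_i;F|W^n)=\beta\epsilon\sum_i\mathbb E\,I(K_i).$$
Thus
$$\frac1n\sum_i\mathbb E\,I(K_i)\le CR.\tag{15}$$

Put
$$\Omega_i=(F,B^n,W_{\setminus i},V_{\setminus i}),\qquad e_i=\min_z\mathbb E[d(X_i,z)\,|\,\Omega_i].$$
Given $B_i=1$, the letter $X_i$ has law $P$. Hence
$$\mathbb E\,e_i=\mu\bigl(D_0(P)-\mathbb E\,G_{K_i}(P)\bigr)+\beta\bigl(D_0(P^\circ)-\mathbb E\,G_{K_i}(P^\circ)\bigr).$$
By Lemma 4 and (13)–(15), the average over $i$ is at least $D+\mu bv/2-C_1R$, where the constant $C_1$ does not depend on $\Lambda$. Since $\mu b=\mu_0\Lambda R$, the choice $\Lambda=8C_1/(\mu_0v_0)$ gives
$$\frac1n\sum_i\mathbb E\,e_i\ge D+\tfrac38\,\mu bv_0.\tag{16}$$
In the same way, Lemma 3(b) and (15) give a constant $C_2$ such that
$$\frac1n\sum_iI(V_i;\Omega_i)\le C_2\,\mu b^2R.\tag{17}$$

*I.i.d. sources.* Take $S_i=B_i$. The decoder's information is a function of each $\Omega_i$. By (16), its expected distortion stays above $D$ by a fixed amount, which is incompatible with (2). Hence $R_{\rm sep}\ge R$. On the other hand, Fact 2, (14) and the chi-square bound give
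$$R_{\rm joint}\le I(X;V|B)\le\mu b^2=\mu_0\Lambda^2R^{2-2^{-\kappa}}.$$
This proves the lower bound in (4).

*Construction of the ergodic source.* Put
$$t=\frac{32C_2}{v_0}\,\mu b^2R=\frac{32C_2\mu_0\Lambda^2}{v_0}\,R^{3-2^{-\kappa}},\tag{18}$$
and assume that $t\le\ln2$. Let $N$ be a large integer and $L=\lfloor e^{Nt}\rfloor$. Identify $\{\pm1\}^N$ with the field of $2^N$ elements, and fix distinct field elements $\omega_1,\dots,\omega_L$.

For each block of $N$ times, independently draw a uniform *key* $H=(H_0,H_1)$ of two field elements and a uniform index $J\in\{1,\dots,L\}$. The words $\mathbf c_l=H_0+H_1\omega_l$ are uniform and pairwise independent. Let the signs $V_i$ of the block be the entries of $\mathbf c_J$. Generate $(B_i,W_i,X_i)$ from $V_i$ as before. The quadruples $(B_i,V_i,W_i,X_i)$ are still i.i.d., so (16) and (17) still hold.

Let $S_i$ consist of $B_i$, two bits of the key, and a bit that marks the start of a block. Shifting the blocks by a uniform random phase makes $(\mathbf X,\mathbf S)$ stationary and ergodic.

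For each complete block, a joint encoder can send the index $l$ for which the reproduction $(g(B_i,\mathbf c_{l,i}))_i$ has least distortion. This is at least as good as sending $J$. By (14) and the law of large numbers, $R_{\rm joint}\le t$.

Suppose that $R_{\rm sep}<R$. Condition (2) survives conditioning on the phase, since each phase has probability $1/N$. We may therefore assume that the blocks are aligned and that $N$ divides $n$. We show that the keys cannot close the gap in (16).

*The keys are almost useless to the decoder.* Fix a block $\mathcal N$ with key $H$, and put $O=(F,B^n,(W_j)_{j\notin\mathcal N})$. Given $(B_j,W_j)_{j\notin\mathcal N}$, the keys of the other blocks are independent of $(X^n,B^n,H)$. So, for $i\in\mathcal N$, the decoder's expected distortion at time $i$ is at least that of the best estimate of the form $\hat y(O,H)$.

The signs are independent, so
$$I(V_{\mathcal N};O)\le\sum_{i\in\mathcal N}I(V_i;O,V_{\mathcal N\setminus i})\le\sum_{i\in\mathcal N}I(V_i;\Omega_i).\tag{19}$$
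Also,
$$\Pr\{V_i=\sigma\,|\,\Omega_i,X_i\}=\tfrac12\bigl(1+\sigma b\Delta(X_i)1\{B_i=1\}\bigr)\in[\tfrac14,\tfrac34].\tag{20}$$

Define the information densities
$$\imath=\ln\frac{P(O|V_{\mathcal N})}{P(O)},\qquad\imath_i=\ln\frac{P(O|V_{\mathcal N\setminus i})}{P(O)}.$$
By Bayes' rule and (20), $|\imath-\imath_i|\le\ln2$. Put
$$\mathcal E_i=\{\imath_i>\tfrac14\ln L\}\ \subseteq\ \mathcal E=\{\imath>\tfrac14\ln L-\ln2\}.$$
The event $\mathcal E_i$ is determined by $\Omega_i$. We treat its complement first.

Let $p(o,x|\mathbf v)=\Pr\{O=o,\,X_i=x,\,\mathcal E_i^c\,|\,V_{\mathcal N}=\mathbf v\}$. Then $p(o,x|\mathbf v)\le2L^{1/4}P(o)$, and
$$\Pr\{O=o,\,X_i=x,\,\mathcal E_i^c\,|\,H\}=\frac1L\sum_lp(o,x|\mathbf c_l).$$
By pairwise independence, the standard deviation of the right side is at most $2L^{-1/4}P(o)$. Hence replacing $H$ in $\hat y(O,H)$ by an independent copy changes the expected distortion on $\mathcal E_i^c$ by at most $2|\mathcal X|L^{-1/4}$. After this replacement the estimate is a randomized function of $\Omega_i$. Therefore
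$$\mathbb E\bigl[1_{\mathcal E_i^c}\,d(X_i,\hat y(O,H))\bigr]\ge\mathbb E[1_{\mathcal E_i^c}\,e_i]-2|\mathcal X|L^{-1/4}.\tag{21}$$

On $\mathcal E_i$, we use the fact that $H$ is independent of $X_i$ given $(\Omega_i,V_i)$. The estimate is thus no better than the best function of $(\Omega_i,V_i)$. By (20), replacing $V_i$ in that function by an independent sign changes the conditional mean distortion by at most $b\,1\{B_i=1\}$. Therefore
$$\mathbb E\bigl[1_{\mathcal E_i}\,d(X_i,\hat y(O,H))\bigr]\ge\mathbb E[1_{\mathcal E_i}\,e_i]-b\Pr\{\mathcal E,\,B_i=1\}.\tag{22}$$

The number of $i\in\mathcal N$ with $B_i=1$ has mean $N\mu$ and variance at most $N$. Also, $\Pr\{\imath<-u\}\le e^{-u}$ for $u \geq 0$, so $\mathbb E\max(\imath,0)\le I(V_{\mathcal N};O)+1$. Markov's inequality now gives
$$\sum_{i\in\mathcal N}\Pr\{\mathcal E,\,B_i=1\}\le N\mu\Pr\{\mathcal E\}+\sqrt N\le N\mu\,\frac{I(V_{\mathcal N};O)+1}{\frac14\ln L-\ln2}+\sqrt N.\tag{23}$$

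Add (21) and (22), average over all times, and use (16), (17), (19) and (23). The expected distortion of the code is at least
$$D+\tfrac38\mu bv_0-\mu b\,\frac{NC_2\mu b^2R+1}{\frac14\ln L-\ln2}-\frac b{\sqrt N}-2|\mathcal X|L^{-1/4}.$$
This bound depends neither on $n$ nor on the code. By (18), it tends to $D+\frac14\mu bv_0$ as $N\to\infty$.

Fix $N$ so large that the bound exceeds $D$. Then (2) fails, and so $R_{\rm sep}\ge R$. Together with (18), this proves the lower bound in (3). ∎

### Proofs of the Corollaries

*Proof of Corollary 1.* Let $\mathbf S'$ consist of $\mathbf S$ and the messages of terminals $1,\dots,M$. Represent each message by one source string that produces it. Then $\mathbf S'$ is a general source with alphabet $\mathcal S\times\mathcal X$.

A joint encoder that sees $(\mathbf X,\mathbf S')$ can try all the messages of terminal 0 and send the best one. Hence $R_{\rm joint}(D|\mathbf X,\mathbf S')\le t$. Theorem 1 gives separate codes for $(\mathbf X,\mathbf S')$, and we append their messages to the original ones.

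For sharpness, use the ergodic source of the converse part. Let terminal 0 observe $(\mathbf X,\mathbf S)$, and take $R_1=\dots=R_M=0$. ∎

*Proof of Corollary 2.* Here $\Delta_{yy'}(x)=\sum_m\Delta_m(x_m)$ for some functions $\Delta_m$. If $Q$ hides $\{y,y'\}$, then
$$v_Q(y,y')=\sum_m\sum_\alpha\Delta_m(\alpha)\sum_{x:\,x_m=\alpha}Q(x)\Delta_{yy'}(x)=0.$$
So no chain has length two or more, and $\kappa=1$. ∎

*Proof of Corollary 3.* We have $D_{\max}=1/2$, and Lemma 1 gives $\kappa\in\{1,\infty\}$. By the same lemma, $\kappa=\infty$ exactly when some nonzero weight $Q$ satisfies $\sum_{x:\,x_m=\alpha}Q(x)f(x)=0$ for all $m$ and $\alpha$.

Such a weight exists exactly when the origin lies in the convex hull of the vectors $(f(x)1\{x_m=\alpha\})_{m,\alpha}$, $x\in\mathcal X$. By strict separation, this fails exactly when $f$ is a threshold function. ∎

*Proof of Corollary 4.* The AND and the modulo-2 sum of two bits have depths $1$ and $\infty$. For $2\le k<\infty$, let
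$$\mathcal X_1=\mathcal Y=\{1,\dots,k\}\times\{\pm1\},\qquad\mathcal X_2=\{\pm1\}.$$
For $x_1=(j,s)$, $x_2=s'$ and $y=(i,\sigma)$, put
$$\tilde d(x,y)=\begin{cases}2,&i>j,\\ \sigma s,&i=j,\\ \sigma ss',&i=1,\ j=k,\\ 0,&\text{otherwise.}\end{cases}$$
Then $d=(\tilde d+1)/3$ satisfies (1) and has the same chains as $\tilde d$, so we compute with $\tilde d$. Call $j$ the *level* of $x$.

Let $Q_j$ be uniform on level $j$. Then $A(Q_j)=\{(i,\sigma):i\le j\}$, and $Q_{j+1}$ hides this set. The reproductions $(1,1)$ and $(1,-1)$ have different distortions on level $k$. Hence $\kappa\ge k$. The distribution $Q_k$ also shows that $D_{\max}\ge1/3$.

Conversely, take any chain $Q_1,\dots,Q_p$ with $p\ge2$ and with pair $y,y'$. Every $Q_j$ with $j\ge2$ hides this pair. Since $v_{Q_p}(y,y')>0$, the difference $\Delta_{yy'}$ takes both strict signs at some fixed $x_1$. Up to order, this forces $y=(1,\sigma)$ and $y'=(i,\sigma')\ne y$ with $i<k$.

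On level 1, $\Delta_{yy'}$ is then a nowhere vanishing function of $x_1$. On level $k$, it is a nonzero multiple of $ss'$. Hence, for $j\ge2$, the weight $Q_j$ vanishes on level 1, and the $Q_j$-weighted sum of $ss'$ over level $k$ is zero. It follows that $\sum_xQ_j(x)\tilde d(x,y)=0$. Since $y\in A(Q_j)$, the minimum loss under $Q_j$ is zero.

For $j\ge2$, let $h_j\ge2$ be the lowest level charged by $Q_j$, with $h_j=k$ if $Q_j=0$. For $i\le h_j$, the losses of $(i,1)$ and $(i,-1)$ under $Q_j$ sum to zero, so both belong to $A(Q_j)$. Their difference on level $i$ is $2s$. If $j<p$, then $Q_{j+1}$ hides each such pair, and so it vanishes on all levels $i\le h_j$.

If $h_j=k$ for some $2\le j<p$, this gives successively $Q_{j+1}=\dots=Q_p=0$, which is impossible. Therefore $2\le h_2<\dots<h_p\le k$, and $p\le k$. ∎
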